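# The Minimax Regret of Bandit Path Learning on Every Acyclic Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online path learning with full bandit feedback, up to universal constants, for every acyclic automaton and every horizon $T$. Against an adaptive adversary it is $\Theta(\min\{T,\kappa\sqrt T\})$, where $\kappa$ is the maximum of $\sum_e\sqrt{y_e}-\sum_v\sqrt{y_v}$ over unit flows $y$. This answers a question of Cohen, Hazan and Koren (2017). It also gives the minimax regret for non-additive $n$-gram gains. Efficient algorithms attain the rate in expectation, up to a term independent of $T$, and with high probability, up to logarithmic factors. Finally, for gappy patterns in ensemble structured prediction we prove a second formula, which is tight up to the pattern length and a logarithmic factor.

## 1 Introduction

In online path learning, a learner repeatedly selects a path in a directed graph and competes with the best fixed path (Takimoto and Warmuth, 2003). The paths may be routes, segmentations or candidate translations, and there are usually exponentially many of them. In the full bandit setting the learner sees a single number in each round, the gain of its own path.

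The gains used in structured prediction, such as $n$-gram overlap with a reference, are not additive along the path. Cortes, Kuznetsov, Mohri, Rahmanian and Warmuth (2019) showed that count-based gains become additive on a larger, context-dependent automaton. The difficulty of a non-additive problem is therefore tied to that of one particular graph. However, the optimal regret on a given graph has not been known even for additive gains.

The additive bandit problem was studied by Awerbuch and Kleinberg (2004) and György et al. (2007). Regret of order $\sqrt T$ was obtained by Dani et al. (2007), Abernethy et al. (2008) and Cesa-Bianchi and Lugosi (2012). For $N$ paths spanning $d$ dimensions, the best general bound is $O(\sqrt{dT\log N})$ (Bubeck et al., 2012). Maiti et al. (2025) attain essentially this bound efficiently and with high probability, and Ito et al. (2025) give algorithms that also adapt to stochastic data. Nearly matching lower bounds are known for special graphs, notably chains of parallel edges (Cohen et al., 2017; Maiti et al., 2025). Cohen et al. asked which properties of a general graph govern its regret.

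We answer this question with a formula. The regret is $\Theta(\min\{T,\kappa\sqrt T\})$, where $\kappa$ is the value of a concave program over flows. We always have $\kappa\le\sqrt{d\log_2N}$, and the gap can be polynomial. On the complete acyclic graph with $q$ vertices, for example, the general bound is of order $q^{3/2}\sqrt T$, while the minimax regret is of order $q\sqrt{T\log q}$.

Our main tool is a *flow potential*, which subtracts a term for each state from the square-root potential of Audibert and Bubeck (2009). Its curvature controls the variance of the gain estimator of Maiti et al., and this gives the upper bound. It also counts the independent cycles at each scale of a flow, and this gives the lower bound. For the latter we use an adversary that subtracts from the gains whatever the learner has inferred so far.

Section 2 fixes the notation. Section 3 presents the flow potential, the main theorem and its consequence for $n$-gram gains. Section 4 gives the algorithms, and Section 5 treats gappy patterns. Appendix A works out applications and Appendix B contains the proofs. Appendix C shows that the main theorem fails for oblivious adversaries.

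## 2 Basic Notation and Setup

Let $\mathcal A$ be an acyclic automaton with one initial state and one final state, in which every state and transition lies on an accepting path. Let $\mathcal P$ be the set of accepting paths, and assume $N=|\mathcal P|\ge2$. We write $M$ for the number of transitions, $Q$ for the number of states, $K$ for the length of the longest path, and $d=M-Q+1$. The origin of a transition $e$ is $v(e)$.

A *gain class* $\mathcal G$ is a set of functions from $\mathcal P$ to $[0,1]$. In round $t$ the adversary, knowing the learner's earlier paths, chooses $g_t\in\mathcal G$. The learner simultaneously chooses $\pi_t\in\mathcal P$ and observes only $g_t(\pi_t)$. Both may randomize. As in Audibert et al. (2014), the minimax regret is
$$R_T(\mathcal G)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{\pi\in\mathcal P}\ \mathbb E\sum_{t=1}^T\big(g_t(\pi)-g_t(\pi_t)\big).$$
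Lower bounds on this quantity also hold with the maximum inside the expectation. A gain is *additive* if $g(\pi)=\sum_{e\in\pi}g_e$ for real numbers $g_e$. We write $R_T(\mathcal A)$ when $\mathcal G$ consists of all additive gains with values in $[0,1]$.

We identify a path with its indicator vector. A *unit flow* is a convex combination of paths, and additive gains extend linearly to flows. A *circulation* is a real vector on the transitions whose inflow and outflow agree at every state. For a vector $y$ and a non-final state $v$, let $y_v$ be the sum of $y_e$ over the transitions leaving $v$. Sums over states always omit the final state.

A positive unit flow $y$ defines probabilities $p_e=y_e/y_{v(e)}$ and a distribution $P_y(\pi)=\prod_{e\in\pi}p_e$ with mean $y$. The letters $c$ and $C$ denote positive universal constants.

## 3 The Flow Potential

For a unit flow $y$, define
$$\Psi(y)=\sum_e\sqrt{y_e}-\sum_v\sqrt{y_v},\qquad \kappa=\kappa(\mathcal A)=\max_y\Psi(y).$$
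Grouping transitions by their origin writes $\Psi$ as a sum of one nonnegative term per state. Averaging two distinct paths shows that $\kappa\ge\sqrt2-1$.

**Theorem 1.** *For every automaton $\mathcal A$ and every $T\ge1$,*
$$c\,\min\{T,\kappa\sqrt T\}\ \le\ R_T(\mathcal A)\ \le\ C\min\{T,\kappa\sqrt T\}.$$

For $k$ parallel transitions we have $\kappa=\sqrt k-1$, which recovers the rate of the $k$-armed bandit. The next two subsections state the ingredients of the proof.

### 3.1 Curvature and Light Transitions

Given a positive unit flow $y$, choose at each non-final state one outgoing transition of largest flow and call it *heavy*. The heavy transitions form a spanning tree directed toward the final state. The other $d$ transitions are *light*, and they form the set $L(y)$.

Put $\psi_e(y)=y_e^{-1/2}-y_{v(e)}^{-1/2}\ge0$. Then $\psi=2\nabla\Psi$ and $\Psi(y)=\sum_ey_e\psi_e(y)$. A light transition has $p_e\le1/2$, and hence $\psi_e\ge y_e^{-1/2}/4$. Therefore
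$$\Psi(y)\le\sum_{e\in L(y)}\sqrt{y_e}\le4\Psi(y).\tag{1}$$

For a circulation $u$, write $\rho_e=u_e/y_e$ and $\rho_v=u_v/y_v$, and define
$$H_y(u)=\sum_e\sqrt{y_e}\,\rho_e^2-\sum_v\sqrt{y_v}\,\rho_v^2,\qquad \ell_{y,\pi}(u)=\sum_{e\in\pi}(\rho_e-\rho_{v(e)}).$$
Thus $H_y=-4\nabla^2\Psi(y)$, and $\ell_{y,\pi}$ is the derivative of $\log P_y(\pi)$ with respect to $y$. Let
$$D(y+u,y)=\Psi(y)+\langle\nabla\Psi(y),u\rangle-\Psi(y+u).$$

**Lemma 2.** *The function $\Psi$ is concave. Moreover, for every positive unit flow $y$ and every circulation $u$:*

*(a) $H_y(u)\ge\sqrt{y_e}\,\rho_e^2$ for every transition $e$.*

*(b) If $\max_e|\rho_e|\le1/2$, then $D(y+u,y)\ge H_y(u)/288$.*

*(c) If $\pi\sim P_y$, then $\mathbb E\,\ell_{y,\pi}(u)=0$, and $\mathbb E[g(\pi)\ell_{y,\pi}(u)]=g(u)$ for every additive $g$. Also $\mathbb E\|\ell_{y,\pi}\|_*^2\le16\Psi(y)$, where $\|\cdot\|_*$ is dual to the norm $\sqrt{H_y}$ on circulations.*

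In particular, $\kappa$ can be computed to any accuracy in polynomial time.

**Lemma 3.** *Let $x$ maximize $\Psi$. Then $x$ is positive, and with $L=L(x)$:*

*(a) $\sum_{e\in\pi\cap L}x_e^{-1/2}\le4\kappa$ for every path $\pi$.*

*(b) $\sum_{e\in L}\sqrt{y_e}\le4\kappa$ for every unit flow $y$.*

*(c) $\kappa\le\sqrt{d\log_2N}$.*

From now on, $x$ and $L$ keep this meaning.

### 3.2 The Centered Adversary

Fix a feature map $z:\mathcal P\to\mathbb R^k$ with $\|z(\pi)\|_1\le1/8$ for all $\pi$. The adversary draws $\zeta$ uniformly from $[-1,1]^k$. It also draws independent $\xi_1,\xi_2,\dots$ with density $\varphi(s)=\frac{15}{16}(1-s^2)^2$ on $[-1,1]$. It then plays
$$g_t(\pi)=\tfrac12+\tfrac14\xi_t+\langle\zeta-\mu_t,z(\pi)\rangle,\tag{2}$$
where $\mu_t$ is the posterior mean of $\zeta$ given the earlier paths and observations. Whatever the learner does, its expected gain is $1/2$ in each round.

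**Lemma 4.** *Suppose that $\mathcal G$ contains every function $a+\langle w,z(\cdot)\rangle$ with $a\in[\frac14,\frac34]$ and $\|w\|_\infty\le2$. Draw $\pi^*$ from a distribution that depends only on $\zeta$, and let $f(\zeta)=\mathbb E[z(\pi^*)\mid\zeta]$. Then the worst-case regret of any learner is at least $\sum_t\mathbb E\langle\zeta-\mu_t,f(\zeta)\rangle$, and*
$$\mathbb E\,\mu_{t,i}^2\le40\sum_{s=1}^T\mathbb E\,z_i(\pi_s)^2\qquad(t\le T,\ i\le k).$$

It remains to find a comparator that is correlated with $\zeta$ and whose flow stays close to $x$. Perturbing the choice at each state separately does not achieve this, because the perturbations compound along long paths. We perturb along cycles instead.

**Lemma 5.** *Let $\zeta$ be uniform on $[-1,1]^L$. There are fixed weights $0\le\omega_e\le x_e^{-1/2}$ for $e\in L$, and a circulation $u=u(\zeta)$ with $|u_e|\le x_e$ for every transition $e$, such that*
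$$\mathbb E\sum_{e\in L}\omega_e\zeta_eu_e\ge2^{-12}\kappa .$$

### 3.3 Count-Based Gains

In each round, let every transition output a symbol from an alphabet $\Sigma$. Let $\Theta(\mathrm{out}(\pi))$ be the vector of $n$-gram counts of the output of $\pi$. An *$n$-gram gain* is a function $\Theta(\mathrm{out}(\pi))\cdot\theta$ with values in $[0,1]$, where the adversary chooses the outputs and a nonnegative real vector $\theta$.

In Cortes et al. (2019), $\theta$ is the count vector of a target sequence. Our upper bounds cover that case after rescaling. Our lower bounds use real weights.

Assume that $n\ge2$ and that every path has at least $n$ transitions. The context-dependent automaton $\mathcal A_n$ of Cortes et al. can be described as follows. Each segment of $n$ consecutive transitions of $\mathcal A$ is a transition, leading from its prefix of length $n-1$ to its suffix of length $n-1$. The states that are segments beginning at the initial state are merged, as are those ending at the final state. The paths of $\mathcal A_n$ are in bijection with those of $\mathcal A$.

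**Corollary 6.** *If $|\Sigma|\ge M$, the minimax regret for $n$-gram gains on $\mathcal A$ is $\Theta(\min\{T,\kappa(\mathcal A_n)\sqrt T\})$, with universal constants. The upper bound holds for every alphabet.*

## 4 Algorithms

The upper bound in Theorem 1 is proved through minimax duality. This section gives two explicit learners. Each solves one concave program over flows per round, and each applies to $n$-gram gains through $\mathcal A_n$.

Both learners sample $\pi_t\sim P_{y_t}$ and use the estimator of Maiti et al. (2025), in the form given by Ito et al. (2025):
$$\hat g_{t,e}=g_t(\pi_t)\left(\frac{\mathbf 1\{e\in\pi_t\}}{y_{t,e}}-\frac{\mathbf 1\{v(e)\in\pi_t\}}{y_{t,v(e)}}\right).$$
It satisfies $\langle\hat g_t,u\rangle=g_t(\pi_t)\,\ell_{y_t,\pi_t}(u)$ and $\langle\hat g_t,y_t\rangle=0$.

### 4.1 Expected Regret: Flow Potential Algorithm

Let $\gamma=(1152K)^2/T$. The Flow Potential algorithm chooses the unit flow $y_t$ that maximizes
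$$\sum_{s<t}\langle\hat g_s,y\rangle+\sqrt T\,\Psi(y)\qquad\text{subject to }y_e\ge\gamma\text{ for all }e.$$
If $\gamma M>1$, it plays arbitrarily.

**Theorem 7.** *The regret of the Flow Potential algorithm is at most $C\kappa\sqrt T+CK^2M$.*

### 4.2 High Probability: Shortcut Algorithm

We first apply the centroid construction of Maiti et al. (2025) to the heavy tree of $x$. Remove centroids from this tree recursively, and let $Z(v)$ be the set of centroids of the components that contained $v$. Then $|Z(v)|\le\log_2(2Q)$. Every tree path from $v$ to $w$ meets $Z(v)\cap Z(w)$, namely at the first of its states to be removed.

The automaton $\mathcal B$ has three copies $v^-,v^0,v^+$ of each state, and the following transitions:

- $v^-\to z^0$, when $z\in Z(v)$ and there is a directed tree path, possibly empty, from $v$ to $z$;
- $z^0\to w^+$, when $z\in Z(w)$ and there is such a path from $z$ to $w$;
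- $w^+\to v^-$, for each light transition from $w$ to $v$.

It starts at the minus copy of the initial state and ends at the plus copy of the final state. States and transitions on no accepting path are removed. Each path of $\mathcal B$ expands to a path of $\mathcal A$, every path of $\mathcal A$ arises in this way, and additive gains remain additive.

Let $x'$ maximize $\sum_e\sqrt{y_e}$ over the unit flows of $\mathcal B$, and let $S$ be the maximum. If $\mathcal B$ has $M'$ transitions, set $\iota=\ln((M'+2)/\delta)$ and $\beta_e=\sqrt{\iota x'_e/T}$. The Shortcut algorithm runs on $\mathcal B$ with the estimates $\tilde g_{t,e}=\hat g_{t,e}+\beta_e/y_{t,e}$. It chooses the unit flow $y_t$ that maximizes
$$\sum_{s<t}\langle\tilde g_s,y\rangle+\sqrt T\sum_e\sqrt{y_e}\qquad\text{subject to }y_e\ge\beta_e\text{ for all }e.$$
If $T<2^{12}\iota S^2$, it plays arbitrarily.

**Theorem 8.** *For every $T$, every $\delta\in(0,1)$ and every adaptive adversary, with probability at least $1-\delta$ the Shortcut algorithm satisfies*
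$$\max_{\pi\in\mathcal P}\sum_{t=1}^T\big(g_t(\pi)-g_t(\pi_t)\big)\le C\kappa\sqrt{T\log(2Q)\log(2M/\delta)}.$$

## 5 Extension to Gappy Count-Based Gains

Patterns with gaps couple distant positions, so a context-dependent automaton may have to be exponentially large. We treat these gains directly on the *ensemble automaton*. It has $m$ positions in series, with $r_i\ge2$ parallel transitions at position $i$. Thus $\mathcal P=[r_1]\times\dots\times[r_m]$. Let $r=\max_ir_i$.

Let $\mathcal S$ be any family of nonempty subsets of $[m]$, each of size at most $n$, that is closed under taking nonempty subsets. The class $\mathcal G_{\mathcal S}$ consists of all functions $\sum_{I\in\mathcal S}g_I(\pi_I)$ with values in $[0,1]$. Amin et al. (2011) studied stochastic bandits with payoffs of this form. Put
$$d_I=\prod_{i\in I}(r_i-1),\qquad d_{\mathcal S}=\sum_{I\in\mathcal S}d_I,\qquad D_i=\sum_{I\in\mathcal S:\,i\in I}d_I .$$
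The number $D_i$ counts the independent features that involve position $i$.

**Theorem 9.** *For every such family $\mathcal S$ and every $T\ge d_{\mathcal S}^2$,*
$$\frac cn\sqrt T\sum_{i=1}^m\sqrt{D_i}\ \le\ R_T(\mathcal G_{\mathcal S})\ \le\ C\sqrt{T\ln r}\sum_{i=1}^m\sqrt{D_i}.$$
*The upper bound holds for all $T$.*

*Suppose that $\mathcal S$ is generated by its $n$-element sets. Then the same bounds hold for gappy $n$-gram gains that count occurrences at those sets of positions, provided the discount rate is positive and $|\Sigma|\ge M$.*

## 6 Conclusion and Open Problems

A single concave program over flows determines the bandit regret of every acyclic automaton, for both additive and $n$-gram gains. Three questions remain.

1. What is the minimax regret against oblivious adversaries? By Appendix C it can be smaller by an unbounded factor, but we do not know how large this factor can be.
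2. Can an efficient learner attain the constant-factor bound of Theorem 1 at every horizon?
3. Do Theorems 1 and 9 have a common extension to gappy patterns on arbitrary automata?

## Appendix A. Applications to Structured Prediction

**Ensembles with $n$-gram gains.** Let $\mathcal A$ be the ensemble automaton. By symmetry and concavity, the uniform distribution on paths maximizes $\Psi$ on $\mathcal A_n$. Under it every $p_e$ is at most $1/2$, so $\Psi$ is within a factor four of $\sum_e\sqrt{y_e}$. Hence
$$\kappa(\mathcal A_n)=\Theta\Big(\sum_{i=1}^{m-n+1}\sqrt{r_i\cdots r_{i+n-1}}\Big).$$
With $r$ experts at each position, the minimax regret is $\Theta(\min\{T,(m-n+1)r^{n/2}\sqrt T\})$.

**Ensembles with gappy $n$-gram gains.** For fixed $n$, unrestricted gaps and $r_i=r$, each $D_i$ has order $m^{n-1}r^n$. For $T\ge d_{\mathcal S}^2$, Theorem 9 gives the rate $m^{(n+1)/2}r^{n/2}\sqrt T$ up to a factor $\sqrt{\ln r}$.

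**Segmentations.** Take states $0,\dots,q$ and a transition of length $j-i$ from $i$ to $j$ for all $i<j$. Here $\sqrt{d\log N}$ has order $q^{3/2}$. Every unit flow satisfies $\sum_e\mathrm{length}(e)\,y_e=q$. By Cauchy–Schwarz, $\kappa\le q\sqrt{1+\ln q}$.

For the converse, let $h=\sum_{k\le q/2}1/k$. Choose $k\le q/2$ with probability $1/(kh)$, and then a uniform residue class modulo $k$. Visit exactly the states of that class, together with $0$ and $q$. There are at least $q/2$ transitions of length $k$, and each has flow at least $1/(k^2h)$. Thus $\Psi\ge q\sqrt h/2-q$, and $\kappa=\Theta(q\sqrt{\log q})$.

## Appendix B. Proofs

### B.1 Proof of Lemma 2

For positive $y_i$ and real $u_i$, Cauchy–Schwarz and $\sum y_i^{3/2}\le(\sum y_i)^{3/2}$ give
$$\frac{(\sum_iu_i)^2}{(\sum_iy_i)^{3/2}}\le\sum_i\frac{u_i^2}{y_i^{3/2}}.\tag{3}$$
Write $\phi_e=u_e^2y_e^{-3/2}$ and $\phi_v=u_v^2y_v^{-3/2}$. Then $H_y(u)=\sum_vH_v$, where $H_v=\sum_{e\text{ leaving }v}\phi_e-\phi_v$. By (3), each $H_v$ is nonnegative, so $\Psi$ is concave.

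(a) Let $U$ be the set of states from which $v(e)$ can be reached, including $v(e)$ itself. Every transition entering a state of $U$ starts in $U$, and $e$ leaves $U$.

At the initial state, $\phi_v=0$. At every other state of $U$, conservation and (3) bound $\phi_v$ by the sum of $\phi$ over the incoming transitions. Hence $\sum_{v\in U}H_v$ is at least the sum of $\phi$ over the transitions leaving $U$, which is at least $\phi_e$.

(b) With sums over the transitions leaving $v$,
$$\frac{H_v}{\sqrt{y_v}}=\sum_e(\sqrt{p_e}-p_e)\rho_e^2+\sum_{\{e,e'\}}p_ep_{e'}(\rho_e-\rho_{e'})^2 .$$
The number $\sqrt p-p$ lies between $\frac12\sqrt p(1-p)$ and $\sqrt p(1-p)$. The last sum lies between $0$ and $2\sum_ep_e(1-p_e)\rho_e^2$. Therefore
$$\tfrac12\bar H_y(u)\le H_y(u)\le3\bar H_y(u),\qquad\text{where }\ \bar H_y(u)=\sum_e(1-p_e)\,u_e^2\,y_e^{-3/2}.$$

Let $y'$ lie on the segment from $y$ to $y+u$. All ratios $y'_e/y_e$ lie in $[\frac12,\frac32]$. Hence $1-p'_e\ge(1-p_e)/3$ and $(y'_e)^{-3/2}\ge y_e^{-3/2}/2$. It follows that $H_{y'}(u)\ge H_y(u)/36$. Since $-\nabla^2\Psi=H/4$, Taylor's theorem gives the claim.

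(c) Differentiating $\sum_\pi P_y(\pi)=1$ and $\sum_\pi P_y(\pi)g(\pi)=g(y)$ in the direction $u$ gives the two identities.

Along the random path, the terms of $\ell_{y,\pi}(u)$ are martingale differences. Let $h(e)$ be the heavy transition leaving $v(e)$. A variance is at most the mean squared distance to any fixed value, so
$$\mathbb E\,\ell_{y,\pi}(u)^2=\sum_ey_e(\rho_e-\rho_{v(e)})^2\le\sum_{e\in L(y)}y_e(\rho_e-\rho_{h(e)})^2 .$$
By (a) and $y_{h(e)}\ge y_e$, the functional $u\mapsto\rho_e-\rho_{h(e)}$ has dual norm at most $2y_e^{-1/4}$. Summing the display over an $H_y$-orthonormal basis of the circulations and using (1),
$$\mathbb E\|\ell_{y,\pi}\|_*^2\le4\sum_{e\in L(y)}\sqrt{y_e}\le16\Psi(y).\qquad\blacksquare$$

### B.2 Proof of Lemma 3

Suppose that $x$ vanishes on some transition. Along a path through that transition, the first transition of zero flow leaves a state of positive flow. Mix $x$ with a positive flow, giving the latter weight $\eta$. The term of this state increases by order $\sqrt\eta$, and no term decreases by more than $O(\eta)$. This contradicts maximality, so $x$ is positive.

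First-order optimality now gives $\sum_{e\in\pi}\psi_e(x)=\sum_ex_e\psi_e(x)=\kappa$ for every path $\pi$. Part (a) follows, because $\psi_e\ge x_e^{-1/2}/4$ on $L$.

For (b), combine Cauchy–Schwarz with (1) and (a):
$$\Big(\sum_{e\in L}\sqrt{y_e}\Big)^2\le\sum_{e\in L}\sqrt{x_e}\cdot\sum_{e\in L}y_ex_e^{-1/2}\le(4\kappa)^2.$$

For (c), we have $\sum_{e\in L}x_e\le\sum_ex_e\log_2(1/p_e)$. The right side is the entropy of $P_x$, which is at most $\log_2N$. Now apply (1) and Cauchy–Schwarz with $|L|=d$. ∎

### B.3 Proof of Lemma 4

Fix the learner's random choices, and write $o_s=g_s(\pi_s)$. Given $\zeta$, the density of $(o_s)_{s<t}$ is
$$p_\zeta(o)=\prod_{s<t}4\varphi\big(4o_s-2-4\langle\zeta-\mu_s,z(\pi_s)\rangle\big),$$
where $\mu_s$ and $\pi_s$ are functions of the earlier observations. Bayes' rule therefore expresses $\mu_t$ in terms of the past paths and observations alone. In particular, (2) is a legal adversary.

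Since $\pi_t$ is determined by the past, $\mathbb E\,g_t(\pi_t)=1/2$. Since $\pi^*$ is independent of the play given $\zeta$, we have $\mathbb E\,g_t(\pi^*)=1/2+\mathbb E\langle\zeta-\mu_t,f(\zeta)\rangle$. Average over the learner's choices. Some value of $(\zeta,\pi^*)$ gives at least the average regret, which proves the first claim.

For the second claim we integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Fix the learner's choices again. The density $p_\zeta$ is continuously differentiable in $\zeta_i$, and its score is
$$W=-4\sum_{s<t}z_i(\pi_s)\,(\varphi'/\varphi)(\xi_s).$$
The summands are martingale differences, and $\int(\varphi')^2/\varphi=10$. Hence $\mathbb EW^2=160\sum_{s<t}\mathbb Ez_i(\pi_s)^2$.

We have $\int_{-1}^1\zeta_i\,p_\zeta\,d\zeta_i=\int_{-1}^1\frac{1-\zeta_i^2}{2}\,\partial_ip_\zeta\,d\zeta_i$. Therefore
$$\mathbb E\mu_{t,i}^2=\mathbb E\,\zeta_i\mu_{t,i}=\mathbb E\Big[\tfrac{1-\zeta_i^2}{2}\,\mu_{t,i}W\Big]\le\tfrac12\sqrt{\mathbb E\mu_{t,i}^2\ \mathbb EW^2}.$$
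Thus $\mathbb E\mu_{t,i}^2\le\mathbb EW^2/4$. Averaging over the learner's choices completes the proof. ∎

### B.4 Proof of Lemma 5

For $s>0$, let $\mathcal C_s$ be the space of circulations supported on $E_s=\{e:\sqrt{x_e}>s\}$. Put $d_s=\dim\mathcal C_s$ and $L_s=L\cap E_s$.

*Counting cycles.* For vectors supported on $E_s$, conservation is automatic at states with $\sqrt{x_v}\le s$. Conservation at the final state follows from conservation at the others. Hence $d_s\ge|E_s|-|\{v:\sqrt{x_v}>s\}|$, and
$$\int_0^\infty d_s\,ds\ge\Psi(x)=\kappa .$$

The heavy transitions form a tree, so a circulation is determined by its light coordinates. The functionals $u\mapsto u_e$ with $e\in L_s$ therefore span the dual of $\mathcal C_s$. Choose a maximal set $B_s\subseteq L_s\setminus L_{8s}$ whose functionals are linearly independent on $\mathcal C_s$. Then $|B_s|\ge d_s-|L_{8s}|$. By (1), $\int_0^\infty|L_{8s}|\,ds\le\kappa/2$. Thus
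$$\int_0^\infty\big(|B_s|-d_s/16\big)\,ds\ge\tfrac7{16}\kappa.\tag{4}$$

*One scale.* For $\sigma\in\{\pm1\}^{B_s}$, let
$$V_s(\sigma)=\max\Big\{\sum_{e\in B_s}\sigma_eu_e:\ u\in\mathcal C_s,\ \|u\|_\infty\le1\Big\}.$$
Extend $\sigma$ by zero to $E_s$, and let $A$ be the incidence matrix of $E_s$. Linear programming duality gives $V_s(\sigma)=\min_\lambda\|\sigma-A^\top\lambda\|_1$. Incidence matrices are totally unimodular, so an integer $\lambda$ attains the minimum (Schrijver, 1986, Chapter 19). On $\mathcal C_s$, the functional $\sum_{e\in B_s}\sigma_eu_e$ is thus an integer combination of coordinate functionals, with coefficients of total absolute value $V_s(\sigma)$.

Up to sign, $\mathcal C_s$ has at most $3d_s$ distinct nonzero coordinate functionals. To see this, ignore directions, delete bridges and isolated states, and suppress states of degree two. Each remaining component is a single loop or has minimum degree at least three. It therefore has at most three times as many edges as independent cycles.

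Collecting equal functionals assigns to each $\sigma$ a vector in $\mathbb Z^{3d_s}$ of $\ell_1$ norm at most $V_s(\sigma)$. This assignment is injective, by the independence of $B_s$. With $q=2^{-8}$ we obtain
$$\sum_\sigma q^{V_s(\sigma)}\le\sum_{w\in\mathbb Z^{3d_s}}q^{\|w\|_1}=\Big(\frac{257}{255}\Big)^{3d_s}\le2^{d_s/16}.$$
For uniform $\sigma$, Jensen's inequality then gives $\mathbb EV_s\ge(|B_s|-d_s/16)/8$.

*Combining scales.* By (4),
$$\int_1^8\sum_{j\in\mathbb Z}8^j\,\mathbb EV_{8^ja}\,da=\int_0^\infty\mathbb EV_s\,ds\ge\frac{7\kappa}{128}.$$
Hence some progression $\Gamma=\{8^ja:j\in\mathbb Z\}$ with $a\in[1,8]$ satisfies $\sum_{s\in\Gamma}s\,\mathbb EV_s\ge\kappa/128$. The sets $B_s$ with $s\in\Gamma$ are disjoint.

Let $u^s$ attain $V_s$ for the signs $\sigma_e=\operatorname{sgn}\zeta_e$, $e\in B_s$, and let it depend on those signs only. Take $u^s=0$ if $B_s$ is empty. Define
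$$u=\tfrac12\sum_{s\in\Gamma}s^2u^s,\qquad\omega_e=\frac1{8s}\quad(e\in B_s,\ s\in\Gamma),$$
and set all other weights to zero.

Then $\omega_e\le x_e^{-1/2}$, because $B_s$ avoids $L_{8s}$. Only scales with $s^2<x_e$ contribute to $u_e$, so $|u_e|\le\frac12\cdot\frac{64}{63}x_e\le x_e$. Finally, $\mathbb E\,\zeta_eu^s_e$ equals $\frac12\mathbb E\,\sigma_eu_e^s$ if $e\in B_s$, and is zero otherwise. Therefore
$$\mathbb E\sum_{e\in L}\omega_e\zeta_eu_e=\frac1{32}\sum_{s\in\Gamma}s\,\mathbb EV_s\ge2^{-12}\kappa.\qquad\blacksquare$$

### B.5 Proof of Theorem 1

*Lower bound.* Take $\omega$ and $u$ from Lemma 5, and set
$$\alpha=\min\Big\{\frac1{32\kappa},\frac{2^{-18}}{\sqrt T}\Big\},\qquad z_e(\pi)=\alpha\,\omega_e\mathbf 1\{e\in\pi\}\quad(e\in L).$$
Lemma 3(a) gives $\|z(\pi)\|_1\le1/8$. Constant gains are additive, so Lemma 4 applies.

The vector $x+u$ is nonnegative and so is a unit flow. Draw $\pi^*$ with this mean. Let $\bar y=\frac1T\sum_t\mathbb E\pi_t$. Lemma 4 gives $\mathbb E\mu_{t,e}^2\le40\alpha^2T\bar y_e/x_e$, so by Lemma 3(b),
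$$\mathbb E\sum_{e\in L}\omega_e\mu_{t,e}u_e\le\sum_{e\in L}\sqrt{x_e\,\mathbb E\mu_{t,e}^2}\le\alpha\sqrt{40T}\cdot4\kappa\le2^{-13}\kappa .$$
Since $\mathbb E(\zeta-\mu_t)=0$, the fixed part $x$ of the comparator contributes nothing. Hence $\mathbb E\langle\zeta-\mu_t,f(\zeta)\rangle\ge2^{-13}\alpha\kappa$ in every round. The regret is at least $2^{-13}\alpha\kappa T\ge c\min\{T,\kappa\sqrt T\}$.

*Upper bound.* We use the Bayesian method of Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Let the learner replace its observation by a random bit $b_t$ with mean $(2+g_t(\pi_t))/5\in[\frac25,\frac35]$.

There are finitely many deterministic strategies that use only these bits. By the minimax theorem, it suffices to bound the expected regret when the adversary and the comparator $\pi^*$ are drawn from a known, finitely supported prior.

Let $\mathbb E_t$ denote expectation given the paths and bits before round $t$, and let $y_t=\mathbb E_t\pi^*$. Delete the transitions on which $y_1$ vanishes. This does not increase $\kappa$. The learner samples $\pi_t\sim P_{y_t}$.

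By Bayes' rule, each posterior probability changes by a factor in $[\frac23,\frac32]$ in one round. So $y_t$ stays positive, and Lemma 2(b) applies to $u_t=y_{t+1}-y_t$. Since $\mathbb E_tu_t=0$,
$$\mathbb E\,H_{y_t}(u_t)\le288\,\mathbb E[\Psi(y_t)-\Psi(y_{t+1})].$$

Given the past, $\pi_t$ is independent of $(\pi^*,g_t)$. Lemma 2(c), followed by conditioning on $(\pi_t,b_t)$, gives
$$\mathbb E[g_t(\pi^*)-g_t(\pi_t)]=5\,\mathbb E[b_t\,\ell_{y_t,\pi_t}(\pi^*-y_t)]=5\,\mathbb E[b_t\,\ell_{y_t,\pi_t}(u_t)]\le5\sqrt{16\kappa\ \mathbb EH_{y_t}(u_t)}.$$
Sum over $t$, apply Cauchy–Schwarz, and use $0\le\Psi\le\kappa$. The regret is at most $20\sqrt{288}\,\kappa\sqrt T$. It is also at most $T$. ∎

**Remark.** Suppose that all paths have length $K$ and that each transition gain lies in $[0,B]$. Then the minimax regret is $\Theta(BK\kappa\sqrt T)$ for $T\ge K^2\kappa^2$. The upper bound follows by rescaling. For the lower bound, spread the constant term of (2) evenly over the $K$ steps. The remaining term on a transition is at most $8\alpha\kappa\le1/(4K)$ in absolute value. All transition gains then lie in $[0,1/K]$, and we multiply them by $BK$.

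### B.6 Proof of Corollary 6

Every $n$-gram gain is additive on $\mathcal A_n$, since each occurrence of an $n$-gram corresponds to one transition of $\mathcal A_n$.

Conversely, let $g$ be additive on $\mathcal A_n$ with values in $[0,1]$. For a non-final state $v$, let $\lambda(v)$ be the least total weight of a path from the initial state to $v$. Set $\lambda=0$ at the final state. For a transition $e$ from $v$ to $w$, replace $g_e$ by $g_e+\lambda(v)-\lambda(w)$. The new weights are nonnegative, and the path gains are unchanged.

Now give the transitions of $\mathcal A$ distinct output symbols. Distinct transitions of $\mathcal A_n$ then produce distinct $n$-grams, so the new weights can serve as $\theta$. The two gain classes coincide, and Theorem 1 applies. ∎

### B.7 Proof of Theorem 7

We use the standard inequality for following the regularized leader (Lattimore and Szepesvári, 2020, Chapter 28). Let $F$ be convex and differentiable on a compact convex set, with Bregman divergence $D_F$. Suppose that $y_t$ maximizes $\sum_{s<t}\langle a_s,y\rangle-F(y)$ on that set. Then every $y$ in the set satisfies
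$$\sum_t\langle a_t,y-y_t\rangle\le F(y)-F(y_1)+\sum_t\big(\langle a_t,y_{t+1}-y_t\rangle-D_F(y_{t+1},y_t)\big).\tag{5}$$

If $\gamma M>1$, then $T\le CK^2M$ and there is nothing to prove. Otherwise take $F=-\sqrt T\Psi$, and consider the concave function
$$u\mapsto\langle\hat g_t,u\rangle-\sqrt T\,D(y_t+u,y_t).$$
It vanishes at $u=0$. When $\max_e|\rho_e|=1/2$, its first term is at most $K$. By Lemma 2(a) and (b), the subtracted term is then at least $\sqrt{T\gamma}/1152=K$. By concavity, the function is nonpositive whenever $\max_e|\rho_e|\ge1/2$.

For the remaining $u$, Lemma 2(b) bounds the function by $72\|\hat g_t\|_*^2/\sqrt T$. By Lemma 2(c), the right side of (5) has expectation at most $1153\,\kappa\sqrt T$. The left side has expectation $\mathbb E\sum_t(g_t(y)-g_t(\pi_t))$.

Given a path $\pi$, take $y=(1-\gamma M)\pi+\gamma\sum_e\pi^e$, where $\pi^e$ is a path through $e$. This flow is feasible, and replacing $\pi$ by it costs at most $\gamma MT=1152^2K^2M$. ∎

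### B.8 Proof of Theorem 8

A unit flow on $\mathcal B$ induces a unit flow on $\mathcal A$ with the same values on $L$. At most $\log_2(2Q)$ transitions leave $v^-$. Their total flow is the light inflow of $v$, or $1$ at the initial state. The symmetric statement holds for the transitions entering $w^+$. Cauchy–Schwarz, subadditivity of the square root and Lemma 3(b) give
$$S\le4\kappa+2(1+4\kappa)\sqrt{\log_2(2Q)}\le C\kappa\sqrt{\log(2Q)}.$$
Also $M'\le M+2Q\log_2(2Q)$. It therefore suffices to bound the regret on $\mathcal B$ by $CS\sqrt{\iota T}$. We may assume $T\ge2^{12}\iota S^2$.

As in Lemma 3, $x'$ is positive and $\sum_{e\in\pi}(x'_e)^{-1/2}=S$ for every path $\pi$. Consequently,
$$\sum_e\beta_e=S\sqrt{\iota/T}\le1,\qquad T\beta_e\ge64 .$$

*Estimation error.* Let $\bar g_t$ be the mean of $\hat g_t$ given the past and $g_t$. By Lemma 2(c), $\langle\bar g_t,y\rangle=g_t(y)-g_t(y_t)$ for every unit flow $y$.

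We have $|\beta_e\hat g_{t,e}|\le1$, and the conditional second moment of $\hat g_{t,e}$ is at most $1/y_{t,e}$. Since $e^a\le1+a+a^2$ for $a\le1$, the process $\exp\big(\beta_e\sum_t(\bar g_{t,e}-\tilde g_{t,e})\big)$ is a supermartingale. Except with probability $M'e^{-\iota}$, we therefore have $\sum_t(\bar g_{t,e}-\tilde g_{t,e})\le\iota/\beta_e$ for all $e$.

Also, $\langle\tilde g_t,y_t\rangle=\sum_e\beta_e$. On this event, every unit flow $y$ satisfies
$$\sum_t\big(g_t(y)-g_t(y_t)\big)\le\sum_t\langle\tilde g_t,y-y_t\rangle+2S\sqrt{\iota T}.\tag{6}$$

*Stability.* Apply (5) with $F(y)=-\sqrt T\sum_e\sqrt{y_e}$, so that $F(y)-F(y_1)\le S\sqrt T$. Put $h=\sqrt{y_{t+1,e}}-\sqrt{y_{t,e}}$. The contribution of $e$ to round $t$ in (5) is
$$\tilde g_{t,e}\big(2h\sqrt{y_{t,e}}+h^2\big)-\frac{\sqrt T\,h^2}{2\sqrt{y_{t,e}}}\le\frac{4\,\tilde g_{t,e}^2\,y_{t,e}^{3/2}}{\sqrt T},$$
because $\tilde g_{t,e}\le2/y_{t,e}\le\frac14\sqrt{T/y_{t,e}}$. Summing over $e$ gives at most $(16W_t+8)/\sqrt T$, where $W_t=\sum_{e\in\pi_t}y_{t,e}^{-1/2}$.

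The conditional mean of $W_t$ is at most $S$. Since $\beta_e\ge x'_e/\sqrt T$, we also have $W_t\le T^{1/4}S$. The inequality $e^a\le1+2a$ on $[0,1]$ now shows that $\sum_tW_t\le2ST+T^{1/4}S\iota$, except with probability $e^{-\iota}$. As $\iota\le T$, the right side of (6) is then at most $CS\sqrt{\iota T}$ for every feasible $y$.

*Conclusion.* By the Azuma–Hoeffding inequality, $\sum_t(g_t(y_t)-g_t(\pi_t))\le\sqrt{2\iota T}$ except with probability $e^{-\iota}$. Replacing a path $\pi$ by the feasible flow $(1-\sum_e\beta_e)\pi+\sum_e\beta_e\pi^e$ costs at most $S\sqrt{\iota T}$. The failure probabilities sum to $\delta$. ∎

### B.9 Proof of Theorem 9

*Upper bound.* Order the positions so that $D_1\ge D_2\ge\cdots$, and put $D_i=0$ for $i>m$. Let $\mathcal V_{-1}$ be the constant functions. For $j\ge0$, let $\mathcal V_j$ be spanned by the constants and the functions of $\pi_I$, over all $I\in\mathcal S$ with $I\subseteq[2^j]$. Then
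$$\dim(\mathcal V_j/\mathcal V_{j-1})\le N_j:=\sum_{2^{j-1}<i\le2^j}D_i .$$

Use the bits and the Bayesian reduction of Section B.5. Let $q_t$ be the posterior law of $\pi^*$, and let the learner sample $\pi_t\sim q_t$. Apply Gram–Schmidt in $L_2(q_t)$ to $\mathcal V_{-1}\subseteq\mathcal V_0\subseteq\cdots$. This produces orthonormal functions $\chi$ of mean zero, with at most $N_j$ of them at level $j$. Expanding $g_t$ in this basis,
$$\mathbb E_t[g_t(\pi^*)-g_t(\pi_t)]=5\sum_\chi\mathbb E_t\big[b_t\,\chi(\pi_t)\,q_{t+1}(\chi)\big]\le5\sum_j\Big(N_j\ \mathbb E_t\!\!\sum_{\chi\text{ at level }j}\!\!q_{t+1}(\chi)^2\Big)^{1/2},$$
where $q_{t+1}(\chi)$ is the mean of $\chi$ under $q_{t+1}$.

By Bessel's inequality, the inner sum is at most the chi-squared divergence of $q_{t+1}$ from $q_t$ on the first $2^j$ positions. The likelihood ratio is at most $3/2$, so this divergence is at most three times the relative entropy. The expected relative entropies sum over $t$ to at most $2^j\ln r$.

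By Cauchy–Schwarz, the regret is at most $5\sqrt{3T\ln r}\sum_j\sqrt{2^jN_j}$. Finally, the monotonicity of $D_i$ gives
$$\sum_j\sqrt{2^jN_j}\le\sqrt{D_1}+\sqrt2\sum_{j\ge0}2^j\sqrt{D_{2^j}}\le4\sum_i\sqrt{D_i}.$$

*Lower bound.* Inner products of functions now refer to the uniform distribution on $\mathcal P$. For each $i$, choose an orthonormal basis of the mean-zero functions on $[r_i]$. Products over $i\in I$ give $d_I$ functions for each $I\in\mathcal S$. All these functions are orthonormal, and the squares of those belonging to $I$ sum to $d_I$ at every path.

For $J\subseteq[m]$ and $i\in J$, let $\mathcal X_i$ consist of the functions belonging to sets $I$ with $I\cap J=\{i\}$. Put each position in $J$ independently with probability $1/(2n)$. Given $i\in J$, the mean of $|\mathcal X_i|$ is at least $D_i/2$. Also $\sqrt{|\mathcal X_i|}\ge|\mathcal X_i|/\sqrt{D_i}$ whenever $D_i>0$. We can therefore fix $J$ with
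$$\sum_{i\in J}\sqrt{|\mathcal X_i|}\ge\frac1{4n}\sum_i\sqrt{D_i}.\tag{7}$$

Apply Lemma 4 with $z_\chi=\alpha\chi$ for $\chi\in\bigcup_i\mathcal X_i$, where $\alpha=1/(80\sqrt T)$. By Cauchy–Schwarz, $\|z(\pi)\|_1\le\alpha d_{\mathcal S}\le1/80$. Define
$$h_i=\sum_{\chi\in\mathcal X_i}\zeta_\chi\chi,\qquad s_i=\tfrac12\big(\operatorname{sgn}h_i-\mathbb E_{\pi_i}\operatorname{sgn}h_i\big)\in[-1,1].$$
Both functions depend only on $\pi_i$ and the positions outside $J$, and both have mean zero in $\pi_i$. Hence $\prod_{i\in J}(1+s_i)$ is a probability density. Draw $\pi^*$ from it. For $\chi\in\mathcal X_i$ we then have $\mathbb E[\chi(\pi^*)\mid\zeta]=\langle\chi,s_i\rangle$.

Jensen's inequality over the magnitudes $|\zeta_\chi|$, and Khintchine's inequality with constant $1/\sqrt2$ over their signs, give
$$\mathbb E\sum_{\chi\in\mathcal X_i}\zeta_\chi\langle\chi,s_i\rangle=\tfrac12\mathbb E|h_i|\ge\tfrac16\sqrt{|\mathcal X_i|}.$$
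By Bessel's inequality, $\sum_\chi\langle\chi,s_i\rangle^2\le1$. Lemma 4 therefore gives
$$\mathbb E\sum_{\chi\in\mathcal X_i}\mu_{t,\chi}\langle\chi,s_i\rangle\le\sqrt{40\alpha^2T|\mathcal X_i|}\le\tfrac1{12}\sqrt{|\mathcal X_i|}.$$
The regret is at least $\frac{\alpha T}{12}\sum_{i\in J}\sqrt{|\mathcal X_i|}$, and (7) gives the lower bound.

*Gappy $n$-grams.* These gains belong to $\mathcal G_{\mathcal S}$, so the upper bound applies. With distinct output symbols and a positive discount rate, they include every $[0,1]$-valued sum of nonnegative functions $g_I$ over the $n$-element sets of $\mathcal S$.

In a function $a+\langle w,z\rangle$ of Lemma 4, the part belonging to $I$ has absolute value at most $2\alpha d_I$. Since $2\alpha d_{\mathcal S}\le1/4\le a$, we can distribute $a$ so that every part is nonnegative. Each part is then absorbed into an $n$-element set containing $I$. So the lower bound applies as well. ∎

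## Appendix C. Oblivious versus Adaptive Adversaries

An adversary is *oblivious* if it fixes all gains in advance. Theorem 1 gives $R_T(\mathcal A)\ge cT$ whenever $T\le\kappa^2$. The next result shows that this conclusion needs adaptivity.

**Proposition 10.** *For every $\varepsilon\in(0,1)$ there are an automaton, a horizon $T\le\kappa^2$ and a learner whose regret against every oblivious adversary is at most $C\varepsilon T$.*

*Proof.* Join $k$ chains at their two ends, each chain consisting of $m$ pairs of parallel transitions. The uniform flow gives $\kappa^2\ge km^2/9$ for $m\ge6$.

Fix $k$ so large that $b=\lceil\varepsilon^{-2}\ln k\rceil$ satisfies $k\ge10b/\varepsilon^2$. Use $b$ batches, each made of $h=\lfloor km^2/(9ab)\rfloor$ segments of length $a=\lceil k/\varepsilon\rceil$. Then $T=abh\le\kappa^2$. We let $m\to\infty$. Eventually $ah\ge m^2/\varepsilon^2$, and $m^2/h$ tends to a constant $\sigma^2$.

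Identify the paths of one chain with $w\in\{\pm1\}^m$. Their average gain over a batch has the form $\theta_0+\langle\theta,w\rangle$. Call its maximum, $\theta_0+\|\theta\|_1$, the *batch value* of the chain. We first estimate these values.

In each segment choose $k$ distinct uniformly random rounds, one for each chain. In such a round, play a uniform $w$ in that chain and draw $o\in\{\pm1\}$ with mean equal to the observed gain. The average of $o$ over the batch estimates $\theta_0$ with error tending to zero in probability.

The average $\hat\theta$ of $ow$ is unbiased for $\theta$, and $m\hat\theta$ has covariance $(m^2/h)(I-G)$. Here $G$ is the average over the segments of $\mathbb E[ow]\,\mathbb E[ow]^\top$, so $G\succeq0$ and $\operatorname{tr}G\le1$. All but $\sqrt m$ coordinates satisfy $G_{ii}\le m^{-1/2}$.

By the Lindeberg central limit theorem, any two such coordinates of $m(\hat\theta-\theta)$ converge jointly to independent $N(0,\sigma^2)$ variables, uniformly over the gains and the coordinates. The fourth moments of all coordinates are uniformly bounded.

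We now use trigonometric approximation of the absolute value, following Lepski et al. (1999). There is a constant $c_0<1$ with $|s|=c_0\int_0^\infty(1-\cos\lambda s)\lambda^{-2}d\lambda$. Put
$$F(s)=c_0\int_0^{1/\varepsilon}\big(1-e^{\sigma^2\lambda^2/2}\cos\lambda s\big)\lambda^{-2}\,d\lambda .$$
The function $F$ is Lipschitz, because the sine integral is bounded. For a standard Gaussian $Z$ and every $s$, we have $\big|\mathbb EF(s+\sigma Z)-|s|\big|\le2\varepsilon$.

Apply the limit above to the variables $F(m\hat\theta_i)-F(m\theta_i)$. It shows that $\frac1m\sum_iF(m\hat\theta_i)$ has variance $o(1)$ and mean within $2\varepsilon+o(1)$ of $\|\theta\|_1$. So with probability $1-o(1)$, all $kb$ batch values are estimated within $4\varepsilon$.

Select a chain for each batch by exponential weights on the earlier estimates, clipped to $[0,1]$. The average regret of this selection is $O(\sqrt{\ln k/b})=O(\varepsilon)$. On the remaining rounds of the batch, run the learner of Theorem 1 on the selected chain. It loses $O(m\sqrt{ah})=O(\varepsilon ah)$.

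Exploration occupies at most a fraction $\varepsilon$ of the rounds. In each batch, the average gain of a fixed path is at most the batch value of its chain. The total regret is therefore $O(\varepsilon T)$. ∎
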